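# Cramér type moderate deviations for trimmed *L*-statistics under the best normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known Cramér type theorem for a heavily trimmed $L$-statistic in the zones $x\le c\sqrt{\log n}$ assumes that the oscillation $\omega(h)$ of the quantile function at the trimming points is $O((\log 1/h)^{-1-\varepsilon})$. We ask how much smoothness is needed if the scale may be any function of the data that is bounded away from zero. Some such scale gives locally uniform normal tails in all these zones if and only if $\omega(h)=o((\log 1/h)^{-1/2})$. For zones of a general order $z_n$ the criterion is $z_n\omega(n^{-1/2})\to0$. The signed root of the empirical likelihood ratio attains this limit in every such zone, and we bound its relative error for each sample size. The asymptotic standard deviation and the Winsorized standard deviation both fall short of the limit.

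## 1. Introduction and main results

A Cramér type theorem states that the tail of a statistic is equivalent to the normal tail in a zone that widens with the sample size. For $L$-statistics with a smooth weight function, such theorems were proved by Vandemaele and Veraverbeke (1982) and Bentkus and Zitikis (1990).

Heavy trimming makes the weight function jump, and the behaviour of the quantile function at the two jump points then matters. Continuity there suffices for asymptotic normality (Stigler, 1973; Mason and Shorack, 1990), but the results on tails assume more. After the first theorem of Callaert et al. (1982), Gribkova (2017) reached the zone $x=o(n^{\gamma/(4+2\gamma)})$ under a Hölder condition of order $\gamma$. Gribkova (2016) reached the zones $x\le c\sqrt{\log n}$, for all $c>0$, when the oscillation at the trimming points is $O((\log1/h)^{-1-\varepsilon})$. The scale in these papers is non-random. For the Studentized trimmed mean of Tukey and McLaughlin (1963), saddlepoint and Edgeworth approximations are available under density assumptions (Helmers et al., 2004; Gribkova and Helmers, 2006).

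In this article we ask whether the logarithmic condition of Gribkova (2016) is demanded by the statistic or by its normalization. We show that a suitable random scale lowers the exponent from $1$ to $1/2$, and that no scale does better.

The optimal scale comes from the empirical likelihood of Owen (1988). Its limit law is known for differentiable functionals (Owen, 1988; Duchi et al., 2021) and for directionally differentiable ones (Namkoong, 2026). Qin and Tsao (2002) studied a different version, built on the trimmed sample alone. Kitamura (2001) and Otsu (2011) treated large and moderate deviations of empirical likelihood on the logarithmic scale. In smooth models, likelihood roots are known to admit very accurate tail approximations (Barndorff-Nielsen, 1986; Kolassa and Robinson, 2011). Our converse is related to impossibility theorems for non-differentiable or degenerate functionals (Hirano and Porter, 2012; Bei and Navjeevan, 2026). Here, however, the functional is differentiable and non-degenerate, and the obstruction appears only in the tails.

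Let $X_1,\dots,X_n$ be i.i.d. with distribution function (d.f.) $F$ and empirical d.f. $F_n$. Inverses of d.f.'s are left-continuous. Fix $0<\alpha<1-\beta<1$, write $a=\alpha$, $b=1-\beta$, and put
$$
T(P)=\int_a^bJ(u)P^{-1}(u)\,du,\qquad L_n=T(F_n),\qquad \mu=T(F),
$$
$$
\sigma^2=\int_{[a,b)}\int_{[a,b)}J(u)J(v)(u\wedge v-uv)\,dF^{-1}(u)\,dF^{-1}(v).
$$
Fix $0<h_0<\alpha\wedge\beta$. Throughout we assume that, for some $M$,

**(i)** $|J(u)|\le M$ and $|J(u)-J(v)|\le M|u-v|$ on $[a,b]$;

**(ii)** $\sigma\ge1/M$ and $F^{-1}(b+h_0)-F^{-1}(a-h_0)\le M$.

For a fixed $F$, condition (ii) says only that $\sigma>0$. For $0<h\le h_0$ and $n\ge h_0^{-2}$ define
$$
\omega_v(h)=F^{-1}(v+h)-F^{-1}(v-h),\qquad \omega=\omega_a+\omega_b,\qquad
\varepsilon_n=\frac1{\sqrt n}\Big(1+\sup_{n^{-1/2}\le h\le h_0}\frac{\omega(h)}h\Big).
$$

For a vector $p$ of positive weights with sum one, let $P_p$ be the d.f. with mass $p_i$ at $X_i$, and let $\ell(p)=-\sum_i\log(np_i)$. The signed root of the empirical likelihood ratio is
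$$
r_n=\operatorname{sign}(L_n-\mu)\,\big(2\inf\{\ell(p):T(P_p)=\mu\}\big)^{1/2},\qquad \inf\emptyset=\infty. \tag{1.1}
$$
Let $\Phi$ be the standard normal d.f. and $\bar\Phi=1-\Phi$.

**Theorem 1.1.** *There are $c,C>0$, depending only on $M$ and $h_0$, such that for all $n\ge h_0^{-2}$ and $0\le x\le c/\varepsilon_n$,*
$$
\Big|\frac{\mathbf P(\pm r_n>x)}{\bar\Phi(x)}-1\Big|\le C(1+x)\,\varepsilon_n. \tag{1.2}
$$

We say that $r_n$ *has normal tails up to* $x_n$ if the left side of (1.2) tends to zero uniformly in $0\le x\le x_n$, for both signs.

**Corollary 1.1.** *If $\omega(h)=O((\log1/h)^{-\gamma})$, $\gamma>0$, then $r_n$ has normal tails up to any $x_n=o((\log n)^\gamma)$. If $\omega(h)=O(h^\gamma)$, $0<\gamma\le1$, it has normal tails up to any $x_n=o(n^{\gamma/2})$.*

Under the smoothness condition of Gribkova (2016), the zone thus grows from order $\sqrt{\log n}$ to $o((\log n)^{1+\varepsilon})$. Under that of Gribkova (2017), it grows from $o(n^{\gamma/(4+2\gamma)})$ to $o(n^{\gamma/2})$.

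General weights and varying trimming fractions can also be handled. For integers $k_n,m_n$ and reals $c_{i,n}$, put
$$
T_n(P)=\sum_{i=k_n+1}^{n-m_n}c_{i,n}\int_{(i-1)/n}^{i/n}P^{-1}(u)\,du,\qquad
\mu_n=\int_{k_n/n}^{1-m_n/n}J(u)F^{-1}(u)\,du.
$$
Then $T_n(F_n)=n^{-1}\sum c_{i,n}X_{i:n}$. Let $c^0_{i,n}=n\int_{(i-1)/n}^{i/n}J(u)\,du$.

**Corollary 1.2.** *Let $J$ be Lipschitz in a neighbourhood of $[a,b]$ and let $\omega(h)=o((\log1/h)^{-1/2})$. Suppose that, for some $\eta>0$,*
$$
|k_n/n-\alpha|+|m_n/n-\beta|=O(n^{-\eta}),\qquad \sum_{i=k_n+1}^{n-m_n}|c_{i,n}-c^0_{i,n}|=o\big(\sqrt{n/\log n}\big).
$$
*Then the root (1.1) built from $T_n$ and $\mu_n$ has normal tails up to $t\sqrt{\log n}$ for every $t>0$.*

These hypotheses are implied by those of Theorem 1.1 in Gribkova (2016).

We turn to the converse. For a single known $F$ a scale could be tuned to the exact law of $L_n$, so some uniformity must be required. We ask for it only over
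$$
\mathcal P_n=\{P:\ P\ll F,\ \ |dP/dF-1|\le n^{-1/2},\ \ T(P)=\mu\}.
$$
Write $\mathbf P_P$ for probability when the sample is drawn from $P$.

**Theorem 1.2.** *Let $F^{-1}$ be continuous at $a$ and $b$, and let $J(a)J(b)\ne0$. Let $z_n\to\infty$, with $z_n/\sqrt n$ eventually non-increasing and tending to zero. The following are equivalent.*

**(a)** $z_n\,\omega(n^{-1/2})\to0$.

**(b)** *For every $t>0$, $r_n$ has normal tails up to $tz_n$, uniformly over samples from $P\in\mathcal P_n$.*

**(c)** *There is $\tau_0>0$ with the following property. For every $t>0$ there are statistics $\tau_n=\tau_n(X_1,\dots,X_n)\ge\tau_0$, allowed to depend on $F$ and $t$, such that for both signs*
$$
\sup_{P\in\mathcal P_n}\Big|\frac{\mathbf P_P\big(\pm\sqrt n(L_n-\mu)/\tau_n>tz_n\big)}{\bar\Phi(tz_n)}-1\Big|\to0.
$$

*For $z_n=\sqrt{\log n}$, condition* (a) *is equivalent to $\omega(h)=o((\log1/h)^{-1/2})$.*

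The lower bound on $\tau_n$ rules out devices such as choosing a tiny or a huge scale by tossing a coin.

Finally, we show that the two customary scales cannot lower the exponent $1$. Let $\hat\sigma_n^2$ be the empirical variance of the observations Winsorized at $F_n^{-1}(a)$ and $F_n^{-1}(b)$.

**Theorem 1.3.** *Let $J\equiv1$ and $\alpha=\beta=1/4$. There are a d.f. $F$ with $\omega(h)=O(1/\log(1/h))$ and constants $c_1,c_2>0$ such that, both for $\tau_n=\sigma$ and for $\tau_n=\hat\sigma_n$, and for every $t>0$,*
$$
\limsup_{n\to\infty}\ \sup_{0\le x\le t\sqrt{\log n}}\frac{\mathbf P(\sqrt n(L_n-\mu)/\tau_n>x)}{\bar\Phi(x)}\ge c_1e^{c_2t^2}.
$$

For this same $F$, the root $r_n$ has normal tails up to any $x_n=o(\log n)$.

Section 2 contains the approximation on which the results rest. The proofs are completed in Section 3.

## 2. Stochastic approximation for the likelihood bound

Write $X_i=F^{-1}(U_i)$ with independent uniform $U_i$. Let $\Gamma_n$ be the empirical d.f. of the $U_i$, and let $H_p$ have mass $p_i$ at $U_i$. Then $F_n=\Gamma_n\circ F$ and $P_p=H_p\circ F$. Let $I(u)=u$. We denote the supremum norm by $\|\cdot\|$ and total variation by $V$. In this section and in the proof of Theorem 1.1, all constants depend only on $M$ and $h_0$.

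We use two standard inequalities. For d.f.'s $H,H'$ of laws on $(0,1)$,
$$
\Big|\int f\,d(H-H')\Big|\le V(f)\,\|H-H'\|. \tag{2.1}
$$
If $\hat H_m$ is the empirical d.f. of $m$ independent observations from $H$, then (Massart, 1990)
$$
\mathbf P\big(\sqrt m\,\|\hat H_m-H\|\ge y\big)\le2e^{-2y^2},\qquad y\ge0. \tag{2.2}
$$

Let $\nu=dF^{-1}$. This is the image of Lebesgue measure under $F$, restricted to $(0,1)$, and $\nu[u,v)=F^{-1}(v)-F^{-1}(u)$. Put $\bar J=J\mathbf 1_{[a,b)}$ and
$$
\psi(s)=-\int\bar J(u)\big(\mathbf 1\{s\le u\}-u\big)\,\nu(du),\qquad
\phi(u,d)=\int_0^d\big[\bar J(u+z)-\bar J(u)\big]\,dz.
$$
Then $\int_0^1\psi=0$ and $\int_0^1\psi^2=\sigma^2$, while $\|\psi\|$ and $V(\psi)$ are at most $M^2$. The first lemma is a quantitative form of the usual differential of an $L$-functional (cf. Boos, 1979).

**Lemma 2.1.** *Let $H,H'$ be d.f.'s of laws on $(0,1)$ with $\|H-I\|\vee\|H'-I\|\le\Delta\le h_0$. Then*
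$$
T(H\circ F)=\mu+\int\psi\,dH+R(H),\qquad R(H)=-\int\phi(u,H(u)-u)\,\nu(du), \tag{2.3}
$$
$$
|R(H)-R(H')|\le C\|H-H'\|\,(\Delta+\omega(\Delta)), \tag{2.4}
$$
$$
\sqrt n\,|R(H)|\le C\varepsilon_n\big(1+n\|H-I\|^2\big). \tag{2.5}
$$

**Proof.** Let $K(u)=\int_0^u\bar J$. Since $P^{-1}(u)>y$ exactly when $u>P(y)$, Fubini's theorem gives
$$
T(H\circ F)-\mu=-\int\big[K(H(F(y)))-K(F(y))\big]dy=-\int\big[K(H(u))-K(u)\big]\nu(du).
$$
Separating the linear term yields (2.3).

Let $N=[a-\Delta,a+\Delta)\cup[b-\Delta,b+\Delta)$, so that $\nu(N)\le\omega(\Delta)$. For $|z|\le\Delta$,
$$
|\bar J(u+z)-\bar J(u)|\le M\Delta\,\mathbf 1_{[a,b)}(u)+2M\,\mathbf 1_N(u),
$$
which proves (2.4). For (2.5), take $H'=I$ and use $\omega(\Delta)\le\varepsilon_n\max(1,\sqrt n\Delta)$. $\square$

For $x\ge0$ define the lower confidence bound
$$
\underline T(x)=\min\{T(P_p):\ \ell(p)\le x^2/2\}.
$$
The set of these $p$ is compact and convex and contains the uniform weights, and $T(P_p)$ is continuous in $p$. Hence
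$$
\{r_n>x\}=\{\underline T(x)>\mu\}. \tag{2.6}
$$

For small $\lambda>0$ let $g=1+\lambda\psi$, and let $G$ be the d.f. with density $g$. The function $\Lambda(\lambda)=\int_0^1g\log g$ satisfies $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(\lambda)=\sigma^2(1+O(\lambda))$. So for $0<x\le c\sqrt n$ we can define $\lambda$ by
$$
n\Lambda(\lambda)=x^2/2,\qquad\text{and then}\qquad x=\sigma\lambda\sqrt n\,(1+O(\lambda)). \tag{2.7}
$$
We take $c$ so small that $1/2\le g\le3/2$. Put $g_i=g(U_i)$ and
$$
Z=\frac{\sum_i\log g_i-x^2/2}{\lambda\sqrt n}=\sqrt n\int\frac{\log g}\lambda\,d(\Gamma_n-G),\qquad
\delta=\|\Gamma_n-G\|,\qquad D=1+\sqrt n\,\delta.
$$
Let $\mathbf P_\lambda$ be the law under which the $U_i$ are i.i.d. with d.f. $G$. Then
$$
d\mathbf P/d\mathbf P_\lambda=\exp\big(-x^2/2-\lambda\sqrt n\,Z\big). \tag{2.8}
$$
Under $\mathbf P_\lambda$, the variable $\sqrt nZ$ is a sum of $n$ centred, uniformly bounded i.i.d. terms with variance $\sigma_\lambda^2=\sigma^2(1+O(\lambda))$.

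The next lemma is the main step. Its error term does not grow with $x$.

**Lemma 2.2.** *There are $\kappa,c,C_0>0$ such that, if $0<x\le c/\varepsilon_n$ and $\|\Gamma_n-I\|\le\kappa$, then*
$$
\big|\sqrt n\,(\underline T(x)-\mu)-Z\big|\le C_0\,\varepsilon_nD^2.
$$

**Proof.** Call $p$ feasible if $\ell(p)\le x^2/2$. For such $p$, Pinsker's inequality gives $\|H_p-\Gamma_n\|\le x/(2\sqrt n)\le c/2$. So Lemma 2.1 applies to $H_p$ when $\kappa$ and $c$ are small. Also $\delta\le\kappa+C\lambda$ is as small as we wish.

Put $q_i=np_ig_i$ and $\rho^2=\sum_i(q_i-1-\log q_i)$, with $\rho\ge0$. We have
$$
\ell(p)=\sum_i\log g_i-\sum_i\log q_i,\qquad \sum_i(q_i-1)=n\lambda\int\psi\,dH_p.
$$
These give the exact identity
$$
\sqrt n\int\psi\,dH_p=Z+\frac{\rho^2+x^2/2-\ell(p)}{\lambda\sqrt n}. \tag{2.9}
$$

Next, $q-1-\log q\ge(\sqrt q-1)^2$ and $\sum q_i\le3n/2$. By the Cauchy–Schwarz inequality, $\sum|q_i-1|\le\sqrt{5n}\,\rho$. Since $\int\mathbf 1_{[0,u]}g^{-1}dG=u$,
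$$
H_p(u)-u=\frac1n\sum_i\frac{q_i-1}{g_i}\mathbf 1\{U_i\le u\}+\int\frac{\mathbf 1_{[0,u]}}g\,d(\Gamma_n-G).
$$
By (2.1), $\sqrt n\,\|H_p-I\|\le C(\rho+D)$. Thus (2.5) yields, for feasible $p$,
$$
\sqrt n\,|R(H_p)|\le C\varepsilon_n(D^2+\rho^2). \tag{2.10}
$$

*Lower bound.* By (2.3), (2.9) and (2.10), every feasible $p$ satisfies
$$
\sqrt n\,(T(P_p)-\mu)\ge Z-C\varepsilon_nD^2+\rho^2\Big(\frac1{\lambda\sqrt n}-C\varepsilon_n\Big).
$$
The last term is non-negative for small $c$, because $\lambda\sqrt n\le Cx\le Cc/\varepsilon_n$.

*Upper bound.* Let $A=\int g^{-1}d\Gamma_n$ and $p_i^0=1/(nAg_i)$. By (2.1), $|A-1|\le C\lambda\delta$. Moreover,
$$
\ell(p^0)-\frac{x^2}2=n\int\Big(\log g+\frac1g\Big)d(\Gamma_n-G)+n(\log A-A+1).
$$
The derivative of $\log y+1/y$ is $(y-1)/y^2$, so $V(\log g+1/g)\le C\lambda^2$. Therefore $|\ell(p^0)-x^2/2|\le C\delta x^2$. Hence $s^*=1-x^2/(2\ell(p^0))$ satisfies $|s^*|\le C\delta$.

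Consider $p_i^s=(1-s)p_i^0+s/n$. For these weights and $|s|\le|s^*|$,
$$
q_i-1=(1-s)(A^{-1}-1)+s\lambda\psi(U_i)=O(\lambda\delta).
$$
In particular the weights are positive, and $\rho^2\le C\lambda^2D^2$.

The function $s\mapsto\ell(p^s)$ is convex and vanishes at $s=1$. It therefore lies below $(1-s)\ell(p^0)$ on $[0,1]$ and above it for $s<0$. As $(1-s^*)\ell(p^0)=x^2/2$, there is $s$ between $0$ and $s^*$ with $\ell(p^s)=x^2/2$. For this $s$, (2.9) and (2.10) give
$$
\sqrt n\,(T(P_{p^s})-\mu)\le Z+C\lambda D^2/\sqrt n+C\varepsilon_nD^2\le Z+C_0\varepsilon_nD^2.\qquad\square
$$

**Lemma 2.3.** *For $y\ge0$ and $j\ge1$,*
$$
\mathbf P_\lambda(|Z|\le y,\ D\ge j)\le C\,(y+n^{-1/2})\,e^{-(j-1)^2/2}.
$$

**Proof.** Split the sample into blocks of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $D_k$ be $\sqrt{n_k}$ times the uniform distance from $G$ to the empirical d.f. of block $k$. Then $D\le1+D_1+D_2$, so $D\ge j$ forces $D_k\ge(j-1)/2$ for some $k$. By (2.2), each of these two events has probability at most $2e^{-(j-1)^2/2}$. Given block $k$, the Berry–Esseen theorem for the other block bounds the conditional probability of $|Z|\le y$ by $C(y+n^{-1/2})$. $\square$

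**Remark 2.1.** Combining Cramér's change of measure with a concentration bound for the nonlinear remainder is an established technique; see Shao and Zhou (2016). The gain here comes from (2.9). A deviation of size $x$ typically moves $\Gamma_n$ a distance of order $x/\sqrt n$ from $I$, and $L_n$ evaluates $T$ there. The likelihood bound instead evaluates $T$ at a reweighted sample that has returned to within $O(n^{-1/2})$ of $I$.

## 3. Proofs

**Proof of Theorem 1.1.** Replacing $J$ by $-J$ changes the sign of $r_n$, so we treat only the upper tail. The case $x=0$ follows by letting $x\downarrow0$. By (2.6) and Lemma 2.2,
$$
|\mathbf P(r_n>x)-\mathbf P(Z>0)|\le\mathbf P(\|\Gamma_n-I\|>\kappa)+\mathbf P(|Z|\le C_0\varepsilon_nD^2). \tag{3.1}
$$
Decrease $c$ so that $c\le\kappa$ and $C_0\varepsilon_n\lambda\sqrt n\le1/4$. Since $x\le\kappa\sqrt n$, the first term on the right is at most $2e^{-2n\kappa^2}\le Cn^{-1/2}e^{-x^2/2}$.

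For the second term, split according to $j\le D<j+1$. By (2.8) and Lemma 2.3, it is at most
$$
Ce^{-x^2/2}\sum_{j\ge1}e^{(j+1)^2/4}\big(\varepsilon_n(j+1)^2+n^{-1/2}\big)e^{-(j-1)^2/2}\le C\varepsilon_ne^{-x^2/2}.
$$

It remains to evaluate $\mathbf P(Z>0)$. Let
$$
m(y)=e^{y^2/2}\bar\Phi(y)=\int_0^\infty e^{-yz}\,d\Phi(z).
$$
The function $z\mapsto e^{-\lambda\sqrt nz}\mathbf 1\{z>0\}$ has total variation $2$. So (2.8) and the Berry–Esseen theorem give
$$
e^{x^2/2}\,\mathbf P(Z>0)=m(\sigma_\lambda\lambda\sqrt n)+O(n^{-1/2}).
$$
Here $\sigma_\lambda\lambda\sqrt n=x(1+O(\lambda))$ and $|m'(y)|\le y^{-2}$. The right side is therefore $m(x)+O(\lambda/x)+O(n^{-1/2})=m(x)+O(n^{-1/2})$.

Altogether $|\mathbf P(r_n>x)-\bar\Phi(x)|\le C\varepsilon_ne^{-x^2/2}$. Since $1/m(x)\le C(1+x)$, (1.2) follows. $\square$

**Proof of Corollaries 1.1 and 1.2.** Splitting the supremum in $\varepsilon_n$ at $h=n^{-1/4}$ gives
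$$
\varepsilon_n\le\omega(n^{-1/4})+Cn^{-1/4}. \tag{3.2}
$$
This settles the logarithmic case of Corollary 1.1. In the Hölder case, $\varepsilon_n=O(n^{-\gamma/2})$ directly from the definition.

For Corollary 1.2, let $T_n^0$ be the functional $T$ with limits $k_n/n$ and $1-m_n/n$. For large $n$ it satisfies (i) and (ii) with $h_0/2$ and a fixed constant, because its asymptotic variance tends to $\sigma^2$. Its oscillation is at most $\omega(h+Cn^{-\eta})$. By (3.2), its $\varepsilon_n$ is $o((\log n)^{-1/2})$.

If $\|H-I\|\le h_0/2$, the quantiles of $H\circ F$ on the range of integration are uniformly bounded. Hence
$$
\sqrt n\,|T_n(H\circ F)-T_n^0(H\circ F)|\le Cn^{-1/2}\Big(1+\sum|c_{i,n}-c_{i,n}^0|\Big)=o((\log n)^{-1/2}).
$$
So $T_n$ has an expansion of the form (2.3), centred at $\mu_n$, whose remainder obeys (2.5) with some $\varepsilon_n'=o((\log n)^{-1/2})$, $\varepsilon_n'\ge n^{-1/2}$. The proof of Theorem 1.1 used only such an expansion and the continuity of the functional in $p$. Thus (1.2) holds with $\varepsilon_n'$. $\square$

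**Proof of Theorem 1.2.** Note that $\omega(0+)=0$. Constants may now depend on $F$ and $J$, but not on $t$.

*(a) implies (b).* We first show that $z_n\varepsilon_n\to0$. For $n^{-1/2}\le h\le h_0$ put $k=\lfloor h^{-2}\rfloor\le n$. If $k\ge k_0$, with $k_0$ large and fixed, the monotonicity of $z_n/\sqrt n$ gives
$$
\frac{z_n}{\sqrt n}\,\frac{\omega(h)}h\le\frac{z_k}{\sqrt k}\,\sqrt{2k}\;\omega(k^{-1/2})=\sqrt2\,z_k\,\omega(k^{-1/2}).
$$
By (a), this is uniformly small when $k_0$ is large. For $k<k_0$ the left side is $O(z_n/\sqrt n)\to0$. Hence $z_n\varepsilon_n\to0$.

If $P\in\mathcal P_n$, then $\|P-F\|\le n^{-1/2}$. The oscillation of $P^{-1}$ is therefore at most $\omega(2h)$ for $n^{-1/2}\le h\le h_0/2$. The asymptotic variance at $P$ equals
$$
\iint\bar J(P(y))\,\bar J(P(z))\,\big(P(y)\wedge P(z)-P(y)P(z)\big)\,dy\,dz.
$$
It tends to $\sigma^2$ uniformly over $\mathcal P_n$ by dominated convergence, since $\{y:F(y)\in\{a,b\}\}$ is a Lebesgue null set. So for large $n$, Theorem 1.1 applies to every $P\in\mathcal P_n$, with $h_0/2$, a common constant in (i)–(ii), and $\varepsilon_n$ replaced by at most $2\varepsilon_n$. This proves (b).

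*(b) implies (c).* Take $\tau_0=\sigma/4$ and
$$
\tau_n=\max\{\tau_0,\ \sqrt n\,|L_n-\mu|/|r_n|\},
$$
reading the quotient as zero if $r_n\in\{0,\pm\infty\}$. With $x=tz_n$,
$$
\{\sqrt n(L_n-\mu)/\tau_n>x\}=\{r_n>x\}\cap\{\sqrt n(L_n-\mu)>\tau_0x\}. \tag{3.3}
$$
A sample from $P\in\mathcal P_n$ is obtained by giving the $U_i$ the density $(dP/dF)\circ F^{-1}$. By (2.2), the event $E=\{\|\Gamma_n-I\|\le2x/\sqrt n\}$ then fails with probability at most $2e^{-2x^2}=o(\bar\Phi(x))$.

On $E$, consider the weights
$$
np_i=1-\frac x{2\sigma\sqrt n}\Big(\psi(U_i)-\int\psi\,d\Gamma_n\Big).
$$
By (2.1), the empirical variance of $\psi(U_i)$ tends to $\sigma^2$ uniformly on $E$. So $\ell(p)\sim x^2/8$, and $p$ is feasible. Both $H_p$ and $\Gamma_n$ lie within $O(x/\sqrt n)$ of $I$, so their remainders are $o(x/\sqrt n)$ by (2.4). Consequently
$$
\sqrt n\,(L_n-T(P_p))\sim\sigma x/2.
$$
If $r_n>x$, then $T(P_p)>\mu$ by (2.6), and so $\sqrt n(L_n-\mu)>\tau_0x$ for large $n$. Thus on $E$ the event (3.3) coincides with $\{r_n>x\}$. The lower tail follows on replacing $J$ by $-J$.

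*(c) implies (a).* We treat the point $a$ first. Replacing $J$ by $-J$ if necessary, assume $J(a)>0$. We shall construct $P_+,P_-\in\mathcal P_n$ such that the geometric mean of their likelihoods is much larger than the likelihood of $F$ on the tail event, unless $z_n\omega_a(n^{-1/2})$ is small.

*Step 1: the two distributions.* Since $\sigma>0$ and $\nu\{a\}=0$, the signed measure $J\,d\nu$ is not zero on $(a,b)$. Hence there is a smooth function $\chi$ with compact support in $(0,1)$ such that
$$
\chi=\eta>0\ \text{near }a,\qquad\chi=0\ \text{near }b,\qquad\|\chi'\|\le\tfrac12,\qquad\int\bar J\chi\,d\nu=0.
$$
Indeed, take a bump at $a$, subtract a suitable function supported in $(a,b)$, and rescale.

For $|s|\le n^{-1/2}/(2\|\psi\|)$, let $H_{\pm,s}$ be the d.f. with density $1\pm n^{-1/2}\chi'+s\psi$. This density is within $n^{-1/2}$ of $1$. The last property of $\chi$ gives $\int\psi\,dH_{\pm,s}=s\sigma^2$. By Lemma 2.1,
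$$
T(H_{\pm,s}\circ F)-\mu=s\sigma^2+R(H_{\pm,s}),\qquad R(H_{\pm,s})=R(H_{\pm,0})+o(|s|), \tag{3.4}
$$
uniformly in $s$. Also $R(H_{\pm,s})$ is continuous in $s$ and is $o(n^{-1/2})$. For large $n$, the intermediate value theorem therefore gives $s_\pm$ at which the first expression in (3.4) vanishes. Then $P_\pm=H_{\pm,s_\pm}\circ F$ belong to $\mathcal P_n$.

*Step 2: a lower bound for $s_++s_-$.* Put $d=\eta n^{-1/2}$ and consider the integral defining $R(H_{\pm,0})$. Near $b$ the integrand vanishes. The region away from $a$ and $b$ contributes $O(1/n)$. Near $a$, the function $\bar J$ is $J(a)\mathbf 1_{[a,1)}$ plus a Lipschitz function. Thus
$$
-R(H_{\pm,0})=J(a)\,y_\pm+O(1/n),
$$
where $y_+$ and $y_-$ are the integrals of $(d-|u-a|)_+$ with respect to $\nu$ over $\{u<a\}$ and $\{u\ge a\}$, respectively. Both are non-negative, and $y_++y_-\ge(d/2)\,\omega_a(d/2)$. By (3.4), $s_\pm\ge J(a)y_\pm/(2\sigma^2)-C/n$ for large $n$. Hence
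$$
\tfrac12(s_++s_-)\ge c_0\,n^{-1/2}\omega_a(d/2)-C/n,\qquad c_0=J(a)\eta/(8\sigma^2). \tag{3.5}
$$

*Step 3: comparison of tails.* Fix $t$, put $x=tz_n$, and let
$$
B=\{\sqrt n(L_n-\mu)/\tau_n>x\},\qquad B'=B\cap\{\|\Gamma_n-I\|\le x/\sqrt n\}.
$$
Since $F\in\mathcal P_n$, (c) and (2.2) give $\mathbf P(B')\sim\bar\Phi(x)$. On $B'$ we have $\sqrt n(L_n-\mu)>\tau_0x$ and $\sqrt nR(\Gamma_n)=o(x)$. So for large $n$,
$$
\tau_0x/2\le n^{-1/2}\sum_i\psi(U_i)\le Cx\quad\text{on }B'.
$$

Let $f_\pm$ be the densities of $H_{\pm,s_\pm}$. We use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. The terms in $\chi'$ cancel, and by (3.5), on $B'$,
$$
\frac12\sum_i\log(f_+f_-)(U_i)\ge\frac{s_++s_-}2\sum_i\psi(U_i)-1\ge\frac{c_0\tau_0}2\,x\,\omega_a(d/2)-1-o(1).
$$
The Cauchy–Schwarz inequality now gives
$$
\sqrt{\mathbf P_{P_+}(B)\,\mathbf P_{P_-}(B)}\ge\mathbf E\Big[\mathbf 1_{B'}\prod_i\sqrt{f_+f_-}(U_i)\Big]
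\ge\exp\Big(\frac{c_0\tau_0}2\,x\,\omega_a(d/2)-1-o(1)\Big)\mathbf P(B').
$$
By (c), the left side is equivalent to $\bar\Phi(x)$. Therefore
$$
\limsup_{n\to\infty}\,z_n\,\omega_a\big(\eta/(2\sqrt n)\big)\le\frac2{c_0\tau_0t}.
$$
Since $t$ is arbitrary, the limit is zero.

Finally, put $k=\lfloor\eta^2n/4\rfloor\le n$. Then $n^{-1/2}\le\eta/(2\sqrt k)$ and $z_n\le Cz_k$, so $z_n\omega_a(n^{-1/2})\to0$. At the point $b$, the function $\bar J$ jumps by $-J(b)$. The same argument applies with the roles of $a$ and $b$ in $\chi$ exchanged and with $-J(b)$ in place of $J(a)$. This proves (a).

The last assertion of the theorem follows from the monotonicity of $\omega$. $\square$

**Proof of Theorem 1.3.** For $k\ge2$ let $w_k=2^{-k^2}$ and $h_k=e^{-1/w_k}$. Put $u_k=b+h_k$ for even $k$ and $u_k=a+h_k$ for odd $k$. Define
$$
F^{-1}(u)=u+\sum_{k\ge2}w_k\mathbf 1\{u>u_k\}.
$$
Then $\omega(h)\le4h+2/\log(1/h)$. Also $\sum_{j>k}w_j=o(w_k)$, $h_k=o(w_k)$ and $h_k=o(h_{k-1})$.

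Here $\psi(U_i)=W_i-\mathbf EW_i$, where $W_i$ is $X_i$ Winsorized at $F^{-1}(a)$ and $F^{-1}(b)$. The function $\Psi(u)=\int_0^u\psi$ is negative at $a$ and at $b$. To treat $\sigma$, let $k\to\infty$ through even values and put $v=b$. To treat $\hat\sigma_n$, use odd values and put $v=a$. Fix $t>0$ and set
$$
\gamma=\frac{|\Psi(v)|}{2\sigma^2},\qquad\lambda=\frac{h_k}{\gamma\sigma^2},\qquad n=\Big\lceil\frac{t^2}{w_k\sigma^2\lambda^2}\Big\rceil.
$$
Define $x$ by (2.7). Then $w_kx^2\to t^2$, $x\sim t\sqrt{(\log n)/2}$ and $x/\sqrt n\asymp h_k$.

Let $E_k=\{0<Z\le1/x,\ D\le\sqrt x\}$. By the Berry–Esseen theorem and (2.2), $\mathbf P_\lambda(E_k)\ge c/x$ for large $k$. So (2.8) gives
$$
\mathbf P(E_k)\ge c_1\bar\Phi(x), \tag{3.6}
$$
with $c_1>0$ independent of $t$.

On $E_k$ we have $\delta=o(h_k)$. Since $G=I+\lambda\Psi$, it follows that $\|\Gamma_n-I\|=O(h_k)$ and
$$
\Gamma_n(u_k)=v-h_k(1+o(1)).
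$$
Since $V(\lambda^{-1}\log g-\psi)=O(\lambda)$ and $Z>0$, we also have $\int\psi\,d\Gamma_n\ge\lambda\sigma^2-o(h_k^2)$.

Now consider $R(\Gamma_n)$. The Lebesgue part of $\nu$ contributes $O(h_k^2)$. The atoms $u_j$ contribute nothing for $j<k$, and $o(h_kw_k)$ in total for $j>k$. The atom $u_k$ contributes
$$
(-1)^kw_k\,(v-\Gamma_n(u_k))=(-1)^kw_kh_k(1+o(1)).
$$
Hence, on $E_k$,
$$
\sqrt n(L_n-\mu)/\sigma\ge x\big(1+(-1)^k\gamma w_k+o(w_k)\big). \tag{3.7}
$$

For odd $k$, the inequality $\Gamma_n(u_k)<a$ shows that the lower sample quantile has passed the jump at $u_k$. Thus
$$
F_n^{-1}(a)=F^{-1}(a)+w_k+o(w_k),\qquad F_n^{-1}(b)=F^{-1}(b)+o(w_k).
$$
The observations Winsorized at these points equal $W_i+w_k\mathbf 1\{U_i\le u_k\}+o(w_k)$, uniformly in $i$. By (2.1), $\hat\sigma_n^2=\sigma^2+2w_k\Psi(a)+o(w_k)$, that is,
$$
\hat\sigma_n=\sigma\big(1-2\gamma w_k+o(w_k)\big). \tag{3.8}
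$$

By (3.7) and (3.8), in both cases the normalized statistic exceeds $y=x(1+\gamma w_k/2)$ on $E_k$ for large $k$. Also $y\le t\sqrt{\log n}$ for large $k$. Since the function $m$ from the proof of Theorem 1.1 is decreasing, (3.6) yields
$$
\frac{\mathbf P(\sqrt n(L_n-\mu)/\tau_n>y)}{\bar\Phi(y)}\ge c_1e^{(y^2-x^2)/2}\ge c_1e^{\gamma w_kx^2/2}\to c_1e^{\gamma t^2/2}.
$$
The theorem is proved. $\square$
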